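# The Optimal Query Complexity of Zero-th Order Softmax Attention Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-th order methods train a model from forward passes alone. Deng, Li, Mahadevan and Song analyzed such a method on a regularized sum of $n$ softmax regression losses in $d$ variables. Their bound is exponential in the squared norm of the data and polynomial in its condition number. The best general finite-sum methods use $\widetilde O(d(n+\sqrt{n\kappa})\log(1/\epsilon))$ loss values, where $\kappa$ is the condition number of the loss.

We give a polynomial-time algorithm that finds a global $\epsilon$-minimizer, for $\epsilon\le1/n$, from $O(nd\log(1/\epsilon)/\log(2n/d)+d^2\log^6n)$ loss values in expectation. This count involves no norm bound, condition number or strong convexity parameter. We also prove a lower bound against all randomized algorithms that see exact values. For large $d$, $n\ge d^2$ and $100\le\log_n(1/\epsilon)\le\mathrm{poly}(d)$, our results determine the query complexity up to a constant factor: it is $\Theta(nd\min\{d,\log(1/\epsilon)/\log n\})$.

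## 1 Introduction

Large language models are built from attention layers [VSP+17], which turn a vector of scores into a probability distribution through the softmax map
$$f(z):=\langle\exp(z),\mathbf 1_n\rangle^{-1}\exp(z),\qquad z\in\mathbb R^n.$$
Fitting one row of an attention matrix to a target leads to the following problem.

**Definition 1.1** (Softmax regression, [DLS23]). Given $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$, minimize $\|f(Ax)-b\|_2^2$ over $x\in\mathbb R^d$.

Backpropagation through a large model is costly, and Malladi et al. [MGN+23] showed that loss values alone can be enough for fine-tuning. Their method is based on simultaneous perturbation stochastic approximation (SPSA), whose basic measurement is a difference of two values.

**Definition 1.2** (Two-point difference, [Spa92]). The two-point difference of $F$ at $x$, with direction $p$ and scale $\nu>0$, is $(F(x+\nu p)-F(x-\nu p))/(2\nu)$.

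This paper asks how many loss values are needed to minimize a sum of softmax regression losses.

### 1.1 Our main result

We study the loss of Deng, Li, Mahadevan and Song [DLMS23].

**Definition 1.3** (Softmax loss, [DLMS23]). Let $A_j\in\mathbb R^{n\times d}$ and $b_j\in\mathbb R^n$ for $j\in[n]$, and let $W=\mathrm{diag}(w)$. Define
$$L_j(x):=\tfrac12\|f(A_jx)-b_j\|_2^2+\tfrac12\|WA_jx\|_2^2,\qquad L:=\sum_{j=1}^nL_j,\qquad L^*:=\min_xL(x).$$
A *query* $(j,x)$ returns the real number $L_j(x)$. The algorithm is not given $A_j$, $b_j$ or $W$.

The main theorem of [DLMS23] concerns SGD with $k$ SPSA directions and batch size $B$, so one iteration makes $2kB$ queries. It states that error $\epsilon$ is reached after
$$O\big(M\,(1+d^{1.5}\kappa(A)^2/k)\,\mu^{-2}B^{-1}\log((L(x_0)-L^*)/\epsilon)\big)$$
iterations. Here $M=\exp(O(R^2+\log n))$, the number $R$ bounds $\|A_j\|$ and $\|x\|_2$, $\kappa(A)=\max_j\kappa(A_j)$, and $\mu$ is the strong convexity parameter. Our first result removes $R$, $\kappa(A)$ and $\mu$ from the bound.

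**Theorem 1.4** (Informal version of Theorem 5.3). Suppose that $\|b_j\|_1\le1$, each $A_j$ has full column rank, and $\min_iw_i^2\ge\min\{4,256/\ln^2n\}$. Let $\epsilon\le1/n$. There is a polynomial-time zero-th order algorithm whose output always satisfies $L(x)\le L^*+\epsilon$ and whose expected number of queries is
$$O\Big(nd\cdot\frac{\log(1/\epsilon)}{\log(2n/d)}+d^2\log^6n\Big).$$

Our second result identifies the optimal count.

**Theorem 1.5** (Informal version of Theorems 5.3 and 6.4). Let $d$ be large, $n\ge d^2$ and $100\le\log_n(1/\epsilon)\le d^{O(1)}$. The randomized query complexity of the problem in Theorem 1.4 is
$$\Theta\Big(nd\cdot\min\Big\{d,\frac{\log(1/\epsilon)}{\log n}\Big\}\Big).$$

The table compares query counts for $n\ge d^2$, omitting the initial gap. Here $\kappa$ is the ratio of average component smoothness to average strong convexity, and it can be arbitrarily large.

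| Reference | Queries |
|---|---|
| [DLMS23] | $O(M(k+d^{1.5}\kappa(A)^2)\mu^{-2}\log(1/\epsilon))$ |
| [NS17], applied to $L$ | $O(nd\sqrt\kappa\log(1/\epsilon))$ |
| [COL20, ZT27] | $\widetilde O(d(n+\sqrt{n\kappa})\log(1/\epsilon))$ |
| Theorem 5.3 | $O(nd\log(1/\epsilon)/\log n)$ |
| Theorem 6.4 | $\Omega(nd\min\{d,\log(1/\epsilon)/\log n\})$ |

**The hypotheses.** The weight condition printed in [DLMS23] is $w_i^2\ge\mu/\sigma_{\min}(A_j)$, which does not imply convexity (Remark 3.3). Their proof imports strong convexity from [DLS23], where it is derived from $w_i^2\ge4+\mu/\sigma_{\min}(A_j)^2$. Our condition is weaker than the latter, and for very large $n$ it admits nonconvex losses. Their proof also assumes that the minibatch gradient variance is $O(L(x)-L^*)$, so that it vanishes at the optimum. Both of our theorems concern the problem without that assumption.

**Limitations.** Our algorithm stores $d\times d$ matrices, so it lacks the small memory footprint of SGD. We work with exact real arithmetic. The lower bound is proved only for $n\ge d^2$.

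### 1.2 Related work

**Attention Theory.** Deng, Li and Song [DLS23] introduced softmax regression and solved its regularized form by an approximate Newton method that reads $A$. The zero-th order finite-sum problem is due to [DLMS23]. The softmax map is known to have a Lipschitz constant that is independent of its input; see [Nai25] for the sharp value. Lemma 3.1 is an elementary estimate of the same kind.

**Zero-th Order Optimization.** Nesterov and Spokoiny [NS17] analyzed accelerated two-point methods, and Yue et al. [YYFL23] replaced the dimension by spectral quantities of the Hessian. For finite sums, the best bounds we know of are those of Chen, Orvieto and Lucchi [COL20] and Zhang and Tang [ZT27].

Lower bounds for exact values are recent. Zhang et al. [ZZQL26] treat randomized algorithms for Lipschitz convex functions. Wu et al. [WZZ+26] treat deterministic algorithms for smooth strongly convex functions, and their bound has no $\log(1/\epsilon)$ factor. Neither construction is a softmax loss or a finite sum.

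**Finite Sums and Matrix Sampling.** A logarithm in the denominator is known for first-order oracles. Hannah et al. [HLOY18] use $O(n+n\log(1/\epsilon)/\log(n/\kappa))$ gradients when $\kappa\ll n$, and prove optimality within a restricted class of algorithms. With finite differences, this gives our rate in the convex case when $\kappa\le n^{1-\Omega(1)}$. See also Dereziński [Der22], who uses Hessians, and the randomized first-order lower bounds of Peng, Tang and Jia [PTJ26] under the PL condition.

Our outer iteration is a sampled Newton method, as in [XYR+16]. At very high accuracy we reuse each Hessian for many steps, following Shamanskii [Sha67]. Our Hessian estimator combines repeated uniform halving [CLM+15], recursive Nyström approximation [MM17] and randomized telescoping sums [RG15]. The new algorithmic point is that this combination approximates a sum of $n$ arbitrarily conditioned Hessians from $O(nd)+\widetilde O(d^2)$ scalar measurements. Reading even $d$ of the summands in full would cost order $d^3$.

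Our lower bound starts from Gaussian priors under linear measurements, a standard tool [TWW88]. The singular value argument that limits the progress of an adaptive algorithm is, to our knowledge, new.

## 2 Preliminary

Section 2.1 fixes notation, and Section 2.2 states our assumption. Section 2.3 introduces the effective dimension. Section 2.4 lists the known results that we use.

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The $i$-th largest singular value is $\sigma_i$. The space $\mathbb S^d$ of symmetric $d\times d$ matrices carries the Frobenius inner product.

For $H\succ0$, let $\|x\|_H:=(x^\top Hx)^{1/2}$ and $|X|_H:=\|H^{-1/2}XH^{-1/2}\|$. We write $X\approx_\delta Y$ if $(1-\delta)Y\preceq X\preceq(1+\delta)Y$. A *round* is a set of queries chosen before any of them is answered. The letters $C,C_0,C_1$ denote absolute constants.

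### 2.2 Basic Definitions

Let $\omega:=\min\{4,256/\ln^2n\}$, $H_j:=A_j^\top W^2A_j$ and $H:=\sum_jH_j$. The following is assumed throughout Sections 3 to 5.

**Assumption 2.1.**

- $n\ge d\ge2$, and $\|b_j\|_1\le1$ for all $j$.
- $w_i^2\ge\omega$ for all $i$.
- Numbers $R,\mu>0$ are known with $\|A_j\|\le R$ and $H_j\succeq\mu I$ for all $j$.

The numbers $R$ and $\mu$ serve only to choose finite-difference scales. We also set
$$a:=(n\omega)^{-1/2},\qquad\theta:=\min\{1,9/n\}/\omega.$$
Since $\ln^2n\le3\sqrt n$, we have $\omega\sqrt n\ge4\sqrt2$, $a\le1$ and $\theta\le\min\{1/4,2/\sqrt n\}$.

### 2.3 Effective Dimension

For $X\succeq0$ and $\lambda>0$, let $\mathrm{edim}_\lambda(X):=\mathrm{tr}[X(X+\lambda I)^{-1}]$. The next fact follows by writing this as a sum over eigenvalues.

**Fact 2.2.** Let $X,X'\succeq0$.

- Part 1. If $\lambda\le1$, then $\mathrm{edim}_\lambda(X)\le\mathrm{edim}_1(X)/\lambda$.
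- Part 2. If $\mathrm{tr}[X]>\lambda$, then $\mathrm{edim}_\lambda(X)\ge1/2$.
- Part 3. If $\sigma_i(X)\le2\sigma_i(X')$ for all $i$, then $\mathrm{edim}_1(X)\le2\,\mathrm{edim}_1(X')$.

### 2.4 Previous Results

**Lemma 2.3** (Recursive Nyström approximation, Theorems 3 and 7 in [MM17]). Suppose we are given entry access to a $d\times d$ matrix $X\succeq0$, together with $\lambda>0$ and $\zeta\in(0,1/32)$. A randomized polynomial-time algorithm returns $Y$ with $0\preceq Y\preceq X$. With probability at least $1-\zeta$, we have $X-Y\preceq\lambda I$, and the algorithm reads $O(d(1+\mathrm{edim}_\lambda(X))\log(d/\zeta))$ entries.

That algorithm recurses on a random half of the indices and uses one round per level. We may therefore include in its success event that it uses $O(\log(d/\zeta))$ rounds.

**Lemma 2.4** (Matrix Bernstein, [Tro12]). Let $Z_i\in\mathbb S^d$ be independent with mean zero, $\|Z_i\|\le c$ and $\|\sum_i\mathbb E[Z_i^2]\|\le\sigma^2$. Then
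$$\Pr\Big[\Big\|\sum_iZ_i\Big\|\ge t\Big]\le2d\exp\Big(-\frac{t^2/2}{\sigma^2+ct/3}\Big).$$

**Fact 2.5.** Let $G$ be a standard Gaussian in a Euclidean space.

- Part 1. Condition on the values of adaptively chosen measurements $\langle G,E_1\rangle,\dots,\langle G,E_q\rangle$. Then $G$ is a fixed point plus a standard Gaussian in $\{E_1,\dots,E_q\}^\perp$.
- Part 2. If $S$ is measurable and $\|h\|\le1$, then $\Pr[G\in S+h]+\Pr[G\in S-h]\ge\Pr[G\in S]$.

Part 1 follows by induction from the independence of orthogonal components. For Part 2, the two density ratios at a point $g$ sum to $2e^{-\|h\|^2/2}\cosh\langle g,h\rangle\ge1$.

**Fact 2.6** (Weyl's inequality and interlacing). For linear maps, $\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y)$. If $X'$ is the restriction of $X$ to a subspace of codimension at most $s$, then $\sigma_i(X')\ge\sigma_{i+s}(X)$.

## 3 Analysis for Softmax Function

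Section 3.1 bounds the derivatives of one softmax loss. Section 3.2 shows that $L$ is nearly quadratic on an ellipsoid that contains its global minimizer. Section 3.3 recovers derivatives from queries.

### 3.1 Softmax Loss is Uniformly Smooth

**Lemma 3.1.** Let $\|b\|_1\le1$ and $\ell(z):=\frac12\|f(z)-b\|^2$. For all $z,z'\in\mathbb R^n$:

- Part 1. $0\le\ell(z)\le2$ and $\|\nabla\ell(0)\|\le1/n$.
- Part 2. $\|\nabla^2\ell(z)\|\le\min\{1,2e^{\sqrt2\|z\|}/n\}$.
- Part 3. $\|\nabla^2\ell(z)-\nabla^2\ell(z')\|\le C_0\|z-z'\|$.

*Proof.* **Proof of Part 1.** We have $\|f(z)-b\|\le2$ and $\nabla\ell(0)=-\frac1n(I-\frac1n\mathbf 1\mathbf 1^\top)b$.

**Proof of Part 2.** Let primes denote derivatives along a unit vector $h$. Put $\bar h_i:=h_i-\langle f,h\rangle$ and $\mathsf v:=\sum_if_i\bar h_i^2$. Then $f_i'=f_i\bar h_i$, $\bar h_i'=-\mathsf v$ and $f_i''=f_i(\bar h_i^2-\mathsf v)$. Hence
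$$\ell''=\|f'\|^2+\langle f-b,f''\rangle=\sum_if_i\bar h_i^2c_i,\qquad c_i:=(2f_i-\|f\|^2)-(b_i-\langle b,f\rangle).$$
Both brackets in $c_i$ lie in $[-1,1]$, so $|\ell''|\le2\mathsf v$. Since $\mathsf v$ is the variance of $h$ under the distribution $f$,
$$\mathsf v\le\tfrac14(\max_ih_i-\min_ih_i)^2\le\tfrac12,\qquad\mathsf v\le\|f\|_\infty\le e^{\max_iz_i-\min_iz_i}/n\le e^{\sqrt2\|z\|}/n.$$

**Proof of Part 3.** We have $|\bar h_i|\le2$, $|f_i'|\le2f_i$, $|\bar h_i'|\le1$ and $|c_i'|\le10$. Differentiating the formula for $\ell''$ gives $|\ell'''|\le64$. By polarization, the third derivative tensor has norm $O(1)$. ∎

### 3.2 Softmax Loss is Nearly Quadratic Around Its Minimizer

**Lemma 3.2.** Let $\mathcal C:=\{x:\|x\|_H\le6a\}$.

- Part 1. If $L(x)\le L(0)+a^2$, then $x\in\mathcal C$.
- Part 2. If $x\in\mathcal C$, then $\nabla^2L_j(x)\approx_\theta H_j$ for all $j$, and so $\nabla^2L(x)\approx_\theta H$.
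- Part 3. $L$ has a unique global minimizer $x^*$, and $\|x^*\|_H\le3a$.
- Part 4. $|\nabla^2L(x)-\nabla^2L(x')|_H\le C_0\omega^{-3/2}\|x-x'\|_H$ for all $x,x'$.

*Proof.* We first claim that, for all $z$,
$$\ell(z)\ge\ell(0)-\|z\|/n-(\omega/8)\|z\|^2,\qquad\text{where }\omega/8=\min\{1/2,32/\ln^2n\}.$$
With coefficient $1/2$, this follows from Taylor's theorem and Lemma 3.1. For coefficient $32/\ln^2n$ there are two cases. If $\|z\|>\frac14\ln n$, the right side is negative because $\ell(0)\le2$. Otherwise the Hessian on the segment from $0$ to $z$ has norm at most $2/\sqrt n\le6/\ln^2n$, and Taylor's theorem applies again.

Since $\sum_j\|A_jx\|^2\le\|x\|_H^2/\omega$, we obtain
$$L(x)-L(0)\ge\frac12\|x\|_H^2-\frac1n\sum_j\|A_jx\|-\frac\omega8\sum_j\|A_jx\|^2\ge\frac38\|x\|_H^2-a\|x\|_H,\tag{1}$$
where the first step uses the claim and the second uses Cauchy–Schwarz.

**Proof of Part 1.** The right side of (1) exceeds $a^2$ when $\|x\|_H\ge4a$.

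**Proof of Part 2.** On $\mathcal C$ we have $\sqrt2\|A_jx\|\le6\sqrt2/(\omega\sqrt n)\le3/2$. By Lemma 3.1, the softmax Hessian at $A_jx$ has norm at most $\min\{1,9/n\}$. Now use $A_j^\top A_j\preceq H_j/\omega$.

**Proof of Part 3.** By (1), a minimizer exists and every minimizer has $\|x\|_H\le8a/3$. By Part 2, $L$ is strictly convex on $\mathcal C$.

**Proof of Part 4.** By Lemma 3.1, the quadratic form of the difference at $u$ is at most $C_0\sum_j\|A_j(x-x')\|\|A_ju\|^2$ in absolute value. This is at most $C_0\omega^{-3/2}\|x-x'\|_H\|u\|_H^2$. ∎

Inequality (1) also gives $L(0)-L^*\le\frac23a^2=O(\log^2n/n)$. This is why we consider $\epsilon\le1/n$.

**Remark 3.3** (Small weights). Let every $A_j$ consist of the first $d$ columns of $I_n$, and let $b_j=e_1$. Along the first axis, $\ell''=\frac n{n-1}f_1(1-f_1)^2(3f_1-1)$, which is below $-1/20$ at $f_1=1/6$. So $L$ is nonconvex whenever $w_1^2\le1/20$.

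For weights below $\omega$ we claim no efficient algorithm, but a query bound follows directly from Sontag [Son02]. He proved that, for a function jointly real-analytic in $r$ parameters and in $x\in\mathbb R^d$, the values at $2r+1$ generic points determine the function of $x$. Taking $r=nd+2n$ for each $L_j$, we see that $O(n^2d)$ queries determine $L$ for arbitrary $W$.

### 3.3 Derivatives from Loss Values

**Lemma 3.4.** Let $x\in\mathbb R^d$ and $\eta>0$.

- Part 1. One round of $2nd$ queries gives a vector $\widehat g(x)$ with $\|\widehat g(x)-\nabla L(x)\|_{H^{-1}}\le\eta$.
- Part 2. For every $j$ and every given $P\in\mathbb R^{d\times d}$, there is a fixed $X\in\mathbb S^d$ with $\|X-P^\top\nabla^2L_j(x)P\|\le\eta$, each entry of which can be computed from four queries.

*Proof.* Two-point differences are exact for quadratics. By Lemma 3.1, the difference of $L_j$ along a coordinate vector therefore has error at most $\nu R^2$. Since $H\succeq n\mu I$, a small enough known scale $\nu$ gives Part 1.

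For columns $p,q$ of $P$, define the corresponding entry of $X$ as
$$\frac1{4\nu^2}\sum_{\alpha,\beta\in\{\pm1\}}\alpha\beta\,L_j(x+\nu\alpha p+\nu\beta q).$$
This is symmetric in $p$ and $q$, and it equals the average of $p^\top\nabla^2L_j\,q$ over a parallelogram centered at $x$. Its error is at most $C_0\nu R^3\|p\|\|q\|(\|p\|+\|q\|)$, which gives Part 2. ∎

## 4 Learning the Hessian from Loss Values

We now approximate $\nabla^2L(0)$ while reading only a small part of most summands. Section 4.1 treats a sum whose terms have small total effective dimension. Section 4.2 finds coordinates in which this holds.

### 4.1 A Multilevel Nyström Estimator

A Nyström approximation with error $\lambda$ has cost proportional to $1/\lambda$. We compute it only with probability proportional to $\lambda$, so every level of accuracy has the same cost bound.

**Lemma 4.1.** Given

- entry access to $d\times d$ matrices $X_1,\dots,X_m\succeq0$, where $m\le n$,
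- $X:=\sum_jX_j$ and $D:=\sum_j\mathrm{edim}_1(X_j)$, which the procedure does not know,
- $1/(60n)\le\delta\le1$,

there is a randomized procedure that returns $\widehat X\in\mathbb S^d$ with the following properties.

- Part 1. We always have $\widehat X\preceq(32n/\delta)X$.
- Part 2. Suppose $X\succeq I/4$. There is an event $\mathcal F$ of probability at least $1-n^{-9}$ on which $\widehat X\approx_\delta X$ and $O(\log n)$ rounds are used. The number $Q$ of entries read satisfies
$$\mathbb E[Q\mathbf 1_{\mathcal F}]\le md+O(dD\delta^{-2}\log^4n).$$

*Proof.* Let $J:=\lceil\log_2(8n/\delta)\rceil=O(\log n)$ and $\beta:=C\delta^{-2}\log^2n\ge1$. For $0\le i\le J$, set $\lambda_i:=2^{-i}$ and $p_i:=\min\{1,\beta\lambda_i\}$.

First read all diagonals, at cost $md$. Define $Y_{j,i}:=0$ if $\mathrm{tr}[X_j]\le\lambda_i$. Otherwise let $Y_{j,i}$ be the output of Lemma 2.3 on $X_j$, with $\lambda=\lambda_i$ and $\zeta=n^{-20}$. Draw independent $\xi_{j,i}\sim\mathrm{Bernoulli}(p_i)$ and return
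$$\widehat X:=\sum_{j=1}^m\Big(Y_{j,0}+\sum_{i=1}^J\frac{\xi_{j,i}}{p_i}(Y_{j,i}-Y_{j,i-1})\Big).$$
The procedure computes, in parallel, only the matrices $Y_{j,0}$ and those that occur in a term with $\xi_{j,i}=1$. For the analysis we regard all $Y_{j,i}$ as drawn in advance.

**Proof of Part 1.** Since $0\preceq Y_{j,i}\preceq X_j$ and $1/p_i\le2^i$, we have $\widehat X\preceq2^{J+1}X\preceq(32n/\delta)X$.

**Proof of Part 2.** With probability at least $1-n^{-10}$, all calls to Lemma 2.3 succeed. Condition on any such outcome, so that only the $\xi_{j,i}$ remain random. Put $E_{j,i}:=X^{-1/2}(X_j-Y_{j,i})X^{-1/2}$. Then
$$0\preceq E_{j,i}\preceq4\lambda_iI,\qquad\sum_jE_{j,i}\preceq I.\tag{2}$$
The relative error is
$$X^{-1/2}(\widehat X-X)X^{-1/2}=-\sum_jE_{j,J}+\sum_j\sum_{i\ge1}Z_{j,i},\qquad Z_{j,i}:=\Big(\frac{\xi_{j,i}}{p_i}-1\Big)(E_{j,i-1}-E_{j,i}).$$
The first sum has norm at most $4n\lambda_J\le\delta/2$.

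If $p_i=1$, then $Z_{j,i}=0$. Otherwise $\|Z_{j,i}\|\le8/\beta$ and
$$\sum_j\mathbb E[Z_{j,i}^2]\preceq\frac2{p_i}\sum_j(E_{j,i-1}^2+E_{j,i}^2)\preceq\frac{2(8\lambda_i+4\lambda_i)}{\beta\lambda_i}I=\frac{24}\beta I,$$
where the first step uses $(E-E')^2\preceq2E^2+2E'^2$ and the second uses (2). Apply Lemma 2.4 with $\sigma^2=24J/\beta$. For large $C$, the sum of the $Z_{j,i}$ has norm at most $\delta/2$ except with probability $n^{-10}$. Let $\mathcal F$ be the event that this holds and all calls succeed.

It remains to count entries. A call is made only if $\mathrm{tr}[X_j]>\lambda_i$. By Parts 1 and 2 of Fact 2.2, a successful call then reads $O(d\log n\cdot\mathrm{edim}_1(X_j)/\lambda_i)$ entries. The matrix $Y_{j,i}$ is needed with probability at most $2\beta\lambda_i$. Summing over $j$ and $i$ gives $O(J\beta dD\log n)$. ∎

### 4.2 Removing the Condition Number

Let $K_j:=\nabla^2L_j(0)$ and $K:=\sum_jK_j$. By Lemma 3.2, $K_j\succeq\frac34\mu I$.

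**Lemma 4.2.** Let $1/(20n)\le\delta\le1/20$ and $\Lambda:=200n/\delta$. There is a procedure that uses $O(nd+d^2\delta^{-2}\log^5n)$ queries in $O(\log^2n)$ rounds and has the following properties.

- Part 1. It either aborts or returns $\widetilde K$ with $0\prec\widetilde K\preceq\Lambda H$.
- Part 2. With probability at least $1/2$, it returns $\widetilde K\approx_\delta K$.

*Proof.* Order the components uniformly at random. For $0\le t\le\lceil\log_2n\rceil$, let $S_t$ consist of the first $m_t:=\min\{2^t,n\}$ components, and let $K^{(t)}:=\sum_{j\in S_t}K_j$.

Stage $0$ obtains $\widetilde K^{(0)}\approx_\delta K^{(0)}$ from $O(d^2)$ queries by Lemma 3.4. Stage $t\ge1$ proceeds as follows.

1. Choose $P$ with $P^\top\widetilde K^{(t-1)}P=I$.
2. For $j\in S_t$, use Lemma 3.4 to get entry access to $X_j\approx_{\delta/3}P^\top K_jP$. This is possible because $P^\top K_jP\succeq\frac34\mu\sigma_{\min}(P)^2I$.
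3. Apply Lemma 4.1 to these matrices with accuracy $\delta/3$.
4. Set $\widetilde K^{(t)}:=P^{-\top}\widehat XP^{-1}$, and abort if it is not positive definite.

Return the matrix of the last stage.

**Proof of Part 1.** Combine Part 1 of Lemma 4.1 with $\sum_jX_j\preceq(1+\delta/3)P^\top KP$ and $K\preceq\frac54H$.

**Proof of Part 2.** Suppose $\widetilde K^{(t-1)}\approx_\delta K^{(t-1)}$. Since $S_{t-1}\subseteq S_t$,
$$\sum_{j\in S_t}X_j\succeq\frac{1-\delta/3}{1+\delta}I\succeq I/4.$$
So Part 2 of Lemma 4.1 applies, and on its event $\mathcal F_t$ we get $\widetilde K^{(t)}\approx_\delta K^{(t)}$. By induction, all the events $\mathcal F_t$ occur with probability at least $1-n^{-8}$.

We next bound the cost under the same supposition. The matrix $P^\top K_jP$ has the same eigenvalues as $K_j^{1/2}(\widetilde K^{(t-1)})^{-1}K_j^{1/2}$. Hence each eigenvalue of $X_j$ is at most twice the corresponding eigenvalue of $K_j^{1/2}(K^{(t-1)})^{-1}K_j^{1/2}$. By Part 3 of Fact 2.2,
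$$\sum_{j\in S_t}\mathrm{edim}_1(X_j)\le2D_t,\qquad D_t:=\sum_{j\in S_t}\mathrm{tr}\big[K_j(K_j+K^{(t-1)})^{-1}\big].$$
The quantity $D_t$ depends only on the random order. Its terms with $j\in S_{t-1}$ sum to at most $d$. The component in any later position is exchangeable with the first $m_{t-1}$ components, so its term has expectation $d/(m_{t-1}+1)$. There are at most $m_{t-1}$ such positions in $S_t$, and thus $\mathbb E[D_t]\le2d$.

Therefore the expected number of queries, counted on the event that all $\mathcal F_t$ occur, is at most
$$\sum_tO(m_td+d^2\delta^{-2}\log^4n)=O(nd+d^2\delta^{-2}\log^5n).$$
Abort if the queries would exceed ten times this bound, or if the rounds would exceed $C\log^2n$. By Markov's inequality, the success probability is at least $1-n^{-8}-0.1\ge1/2$. ∎

## 5 Convergence Analysis

Section 5.1 analyzes a preconditioned gradient step. Section 5.2 proves the upper bound.

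### 5.1 Gradient Step

**Definition 5.1** (Preconditioned step). Given $\widetilde K\succ0$ and a tolerance $\eta$, let $x_{t+1}:=x_t-\widetilde K^{-1}\widehat g(x_t)$, with $\widehat g$ as in Lemma 3.4.

**Lemma 5.2.** Given

- $c\ge1/2$, $\gamma\le0.8$ and $r\ge10\eta$,
- $\widetilde K\succeq cH$,
- $|\widetilde K-\nabla^2L(x)|_H\le c\gamma$ whenever $\|x-x^*\|_H\le r$,
- $\|x_0-x^*\|_H\le r$,

we have $\|x_t-x^*\|_H\le\gamma^tr+10\eta$ for all $t$.

*Proof.* Suppose $\|x_t-x^*\|_H\le r$. Let $\overline K$ be the average of $\nabla^2L$ on the segment from $x^*$ to $x_t$. Then $\nabla L(x_t)=\overline K(x_t-x^*)$, so
$$x_{t+1}-x^*=\widetilde K^{-1}(\widetilde K-\overline K)(x_t-x^*)-\widetilde K^{-1}(\widehat g(x_t)-\nabla L(x_t)).$$
Since $\|H^{1/2}\widetilde K^{-1}H^{1/2}\|\le1/c$, we get $\|x_{t+1}-x^*\|_H\le\gamma\|x_t-x^*\|_H+2\eta\le r$. The claim follows by induction and a geometric sum. ∎

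### 5.2 Global Convergence of the Algorithm

**Theorem 5.3** (Global convergence, formal version of Theorem 1.4). Let Assumption 2.1 hold, let $0<\epsilon\le1/n$, and put $\tau:=\log_n(1/\epsilon)$. There is a randomized algorithm whose output always satisfies $L(x)\le L^*+\epsilon$. It uses $\mathrm{poly}(n)\log(1/\epsilon)$ arithmetic operations in expectation, and the following bounds hold in expectation.

- Part 1. The number of queries is $O(Q)$, where
$$Q:=nd\,\frac{\log(1/\epsilon)}{\log(2n/d)}+d^2\log^6n.$$
If $n\ge d^2$, this is $O(nd\tau)$.
- Part 2. For any $k\le d$ and $B\le n$, the queries fit into $O(Q/(kB)+\log^2n)$ rounds of at most $2kB$ queries each.
- Part 3. If $n\ge d^2$ and $\tau\ge d$, a variant uses $O(nd^2\log_d\tau)$ queries.

*Proof.* **Proof of Part 1.** Set $\delta:=\frac1{20}(d/n)^{1/12}$, and take $\Lambda$ from Lemma 4.2. Define
$$c:=0.71,\qquad\gamma:=\frac{2\theta+\frac54\delta}c,\qquad r_1:=\min\{a,\,0.1\sqrt{\epsilon/\Lambda}\},\qquad\eta:=\frac{r_1}{20}.$$
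Then $\gamma\le\min\{0.8,\,C(d/n)^{1/12}\}$. So the least $T$ with $3a\gamma^T\le r_1/2$ satisfies $T=O(\log(1/\epsilon)/\log(2n/d))$.

The algorithm repeats the following attempt until one is accepted.

1. Run Lemma 4.2. Reject the attempt if it aborts.
2. Starting from $x_0=0$, take $T$ steps of Definition 5.1.
3. Accept $x_T$ if $L(x_T)\le L(0)+a^2$ and $\widehat g(x_T)^\top\widetilde K^{-1}\widehat g(x_T)\le\epsilon/(4\Lambda)$.

*Every accepted point is correct.* The first test gives $x_T\in\mathcal C$ by Lemma 3.2. Since $H^{-1}\preceq\Lambda\widetilde K^{-1}$, the second test gives $\|\nabla L(x_T)\|_{H^{-1}}\le\sqrt\epsilon/2+\eta\le\sqrt\epsilon$. On the convex set $\mathcal C$, which contains $x^*$, we have $\nabla^2L\succeq\frac34H$. Hence
$$L(x_T)-L^*\le\tfrac23\|\nabla L(x_T)\|_{H^{-1}}^2\le\epsilon.$$

*An attempt is accepted with probability at least $1/2$.* Suppose $\widetilde K\approx_\delta K$. By Lemma 3.2, $\widetilde K\succeq cH$, and $|\widetilde K-\nabla^2L(x)|_H\le\frac54\delta+2\theta=c\gamma$ on $\mathcal C$. The ball $\|x-x^*\|_H\le3a$ contains $0$ and lies in $\mathcal C$. Lemma 5.2 with $r=3a$ gives $\|x_T-x^*\|_H\le r_1$. Both tests then pass, because
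$$L(x_T)\le L^*+\tfrac58r_1^2\le L(0)+a^2,\qquad\widehat g(x_T)^\top\widetilde K^{-1}\widehat g(x_T)\le2\big(\tfrac54r_1+\eta\big)^2\le\frac\epsilon{4\Lambda}.$$

*Cost.* One attempt uses $O(ndT+d^2(n/d)^{1/6}\log^5n)$ queries. The weighted AM–GM inequality gives $(n/d)^{1/6}\log^5n\le n/d+\log^6n$, so this is $O(Q)$. If $n\ge d^2$, then $\log(2n/d)\ge\frac12\log n$ and $d\log^6n=O(n)$, so $Q=O(nd\tau)$. The remaining work is polynomial-time linear algebra on $d\times d$ matrices.

**Proof of Part 2.** An attempt has $O(T+\log^2n)$ rounds. Splitting them into groups of at most $2kB$ queries adds $O(Q/(kB))$ rounds. Finally $T=O(Q/(kB))$, because $kB\le nd$.

**Proof of Part 3.** Let $C_1$ be large. Run Part 1 with accuracy $n^{-2C_1}/3$, at expected cost $O(nd)$. Its output lies in $\mathcal C$, so it is within $H$-distance $n^{-C_1}$ of $x^*$.

Now suppose $\|\bar x-x^*\|_H\le r\le n^{-C_1}$. By Lemma 3.4, $O(nd^2)$ queries give $\widetilde K$ with $|\widetilde K-\nabla^2L(\bar x)|_H\le r$. Then $\widetilde K\succeq H/2$. By Part 4 of Lemma 3.2, whenever $\|x-x^*\|_H\le r$,
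$$|\widetilde K-\nabla^2L(x)|_H\le(1+2C_0\omega^{-3/2})r\le\sqrt r/2.$$
Apply Lemma 5.2 with $c=1/2$, $\gamma=\sqrt r$ and $\eta=r^d/20$. After $2d$ steps, the distance to $x^*$ is at most $r^d$. This phase costs $O(nd^2)$ queries. After $\lceil\log_d\tau\rceil$ phases the distance is at most $\epsilon$, and so is the loss gap. ∎

## 6 Lower Bound

Section 6.1 hides a Gaussian matrix in each label vector, so that a query is one linear measurement of that matrix. Section 6.2 shows that if the gradient at the minimizer is uncertain in about $d/8$ directions, then it is also uncertain in about $d/4$ directions, at a polynomially smaller scale. Section 6.3 applies this after every block of about $d/8$ queries.

Throughout this section, $d$ exceeds a large absolute constant and $n\ge d^2$. We set $N:=n^7$ and $s:=\lfloor d/8\rfloor$.

### 6.1 The Hard Instances

Let $A\in\mathbb R^{n\times d}$ have rows $e_p$ for $p\in[d]$ and $e_p+e_q$ for $1\le p\le q\le d$. Its other rows, of which there are at least three, are zero. Then $A^\top A=(d+3)I+\mathbf 1\mathbf 1^\top$. Take $A_j=A$ for all $j$, and $W=3I$. Define
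$$Z(x):=\langle\exp(Ax),\mathbf 1_n\rangle,\qquad y(x):=\exp(x)-\mathbf 1_d,\qquad v(x):=\sqrt{n/Z(x)}\;y(x).$$

Let $G\in\mathbb S^d$ satisfy $\|G\|_F\le2n$. Expanding in the functions $1$, $e^{x_p}$ and $e^{x_p+x_q}$, we can write
$$n^{-3}\big(y_1+\tfrac12y^\top Gy\big)=\langle b',\exp(Ax)\rangle,$$
where $b'$ uses only one zero row and $\|b'\|_1\le n^{-3}(2+2d\|G\|_F)\le1/4$.

Form $b(G)$ from $b'$ by placing opposite entries on two more zero rows, chosen so that $\|b(G)\|_2^2=1/8$. These entries have size at most $1/4$ and cancel in the inner product above. In particular, $\|b(G)\|_1\le1$. With $b_j=b(G_j)$, we obtain for every $x\in\mathbb R^d$ the exact identity
$$L_j(x)=\phi(x)-\tfrac12n^{-4}\,v(x)^\top G_jv(x),\tag{3}$$
where $\phi(x):=\frac12\|f(Ax)\|^2+\frac1{16}+\frac92\|Ax\|^2-n^{-3}y_1(x)/Z(x)$ does not depend on $G_j$.

Let $\mathcal D:=\{x:\|x\|\le n^{-3}\}$ and $\mathcal U:=v(\mathcal D)$. The Jacobian of $v$ is
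$$Dv=\sqrt{n/Z}\,\big(\mathrm{diag}(\exp(x))-\tfrac12y\,f(Ax)^\top A\big).$$
The rows of $A$ have norm at most $2$, so $\|Dv-I\|=O(\|x\|)\le1/2$ on $\mathcal D$. Thus $v$ changes distances in $\mathcal D$ by a factor in $[1/2,3/2]$.

**Lemma 6.1.** Fix $j$, and fix $G_i$ with $\|G_i\|_F\le n$ for all $i\ne j$. There is a map $\psi:\mathcal U\to\mathbb R^d$ such that the following hold for every $G=G_j$ with $\|G\|_F\le2n$.

- Part 1. $I\preceq\nabla^2L\preceq n^2I$ everywhere, $x^*\in\mathcal D$, and $u^*(G):=v(x^*)$ has norm at least $2/N$.
- Part 2. The vector $\Gamma(u,G):=Gu+\psi(u)$ satisfies, for all $u\in\mathcal U$,
$$\|u-u^*(G)\|\le\|\Gamma(u,G)\|\le N\|u-u^*(G)\|.\tag{4}$$

*Proof.* By Lemma 3.1, $8nA^\top A\preceq\nabla^2L\preceq10nA^\top A$, which gives the Hessian bounds. By (3), $\nabla L(0)=-n^{-3}e_1$. Therefore $n^{-5}\le\|x^*\|\le n^{-3}$, and Part 1 follows since $v(0)=0$.

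For $u=v(x)$ with $x\in\mathcal D$, identity (3) shows that $-n^4Dv(x)^{-\top}\nabla L(x)$ equals $Gu$ plus a vector that does not depend on $G$. Call this vector $\psi(u)$. Then (4) follows from $\|x-x^*\|\le\|\nabla L(x)\|\le n^2\|x-x^*\|$ and the bounds on $v$ and $Dv$. ∎

### 6.2 Uncertainty Spreads to More Directions

For a subspace $V\subseteq\mathbb S^d$ and $u\in\mathbb R^d$, let $\Phi_V(u):V\to\mathbb R^d$ be the map $G\mapsto Gu$. It is linear in $u$ and has norm at most $\|u\|$. For the whole space, its adjoint sends $z$ to $\frac12(zu^\top+uz^\top)$. Hence
$$\Phi_V(u)\Phi_V(u)^*+\Phi_{V^\perp}(u)\Phi_{V^\perp}(u)^*=\tfrac12(\|u\|^2I+uu^\top).\tag{5}$$

**Lemma 6.2.** Suppose $V$ has codimension at most $sd/16$. There is an orthogonal projection $\Pi$ on $\mathbb R^d$ of rank at most $s/2$ such that, for all $u$,
$$\|u\|\le2\sigma_{4s}(\Phi_V(u))+3\|\Pi u\|.$$

*Proof.* Let $E_1,E_2,\dots$ be an orthonormal basis of $V^\perp$, and let $F:=\sum_iE_i^2$. Then $\mathrm{tr}[F]\le sd/16$ and $u^\top Fu=\|\Phi_{V^\perp}(u)\|_F^2$. Taking traces in (5) gives $\|F\|\le d$. Let $\Pi$ project onto the eigenvectors of $F$ with eigenvalue above $d/8$. Its rank is at most $s/2$.

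Take the trace of (5) over the span of the last $d-4s+1\ge d/2$ left singular vectors of $\Phi_V(u)$, and divide by its dimension. This gives
$$\tfrac12\|u\|^2\le\sigma_{4s}(\Phi_V(u))^2+\tfrac2du^\top Fu\le\sigma_{4s}(\Phi_V(u))^2+2\|\Pi u\|^2+\tfrac14\|u\|^2.$$
Rearranging proves the lemma. ∎

**Lemma 6.3.** In the setting of Lemma 6.1, given

- a subspace $V$ of codimension at most $sd/16$,
- $G$ distributed as a fixed matrix plus a standard Gaussian in $V$,
- $\rho>0$ and $\rho':=\rho/N^4$,
- $\mathcal E:=\{u\in\mathcal U:\sigma_s(\Phi_V(u))\ge\rho\text{ and }\sigma_{2s}(\Phi_V(u))<\rho'\}$,

we have $\Pr[\|G\|_F\le n\text{ and }u^*(G)\in\mathcal E]\le1/N$.

*Proof.* Let $\mathcal N$ be a maximal subset of $\mathcal E$ with pairwise distances at least $16\rho'$. It is finite because $\mathcal U$ is bounded.

*Step 1: the net is locally small.* For distinct $u,u'\in\mathcal N$, Fact 2.6 gives $\sigma_{4s}(\Phi_V(u-u'))\le2\rho'$. By Lemma 6.2, $\|\Pi(u-u')\|\ge4\rho'$. Comparing volumes in the range of $\Pi$ shows that any ball of radius $2\rho$ contains at most $(1+N^4)^{s/2}$ points of $\mathcal N$.

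*Step 2: each net point is unlikely compared with its neighborhood.* For $u\in\mathcal N$, define subsets of the support of $G$ by
$$S_u:=\{G:\|G\|_F\le n,\ \|\Gamma(u,G)\|\le16N\rho'\},$$
$$S_u':=\{G:\|G\|_F\le2n,\ \|\Gamma(u,G)\|\le2\rho\}.$$
Since $\sigma_s(\Phi_V(u))\ge\rho$, the image of the unit ball of $V$ contains a centered $s$-dimensional ball of radius $\rho$. Take a maximal packing of that ball. This gives $h_1,\dots,h_m\in V$ with $\|h_i\|_F\le1$ such that the points $h_iu$ have norm at most $\rho$ and are more than $32N\rho'$ apart. By volume, $m\ge(N^3/32)^s$.

We have $\Gamma(u,G+h)=\Gamma(u,G)+hu$. So the sets $S_u+h_i$ are pairwise disjoint subsets of $S_u'$, and the same is true of the sets $S_u-h_i$. Part 2 of Fact 2.5 gives
$$m\Pr[S_u]\le2\Pr[S_u'].$$

*Step 3: summing over the net.* By the maximality of $\mathcal N$ and the upper bound in (4), the event in the lemma lies in $\bigcup_uS_u$. By the lower bound in (4), $G\in S_u'$ implies $\|u-u^*(G)\|\le2\rho$. So by Step 1, each $G$ lies in at most $(1+N^4)^{s/2}$ of the sets $S_u'$. Therefore
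$$\sum_{u\in\mathcal N}\Pr[S_u]\le2\Big(\frac{32}{N^3}\Big)^s(1+N^4)^{s/2}\le2\Big(\frac{46}N\Big)^s\le\frac1N.\qquad∎$$

### 6.3 Every Component Must Be Queried Many Times

**Theorem 6.4** (Formal version of the lower bound in Theorem 1.5). Given

- $d$ at least a large absolute constant, and $n\ge d^2$,
- $\epsilon=n^{-\tau}$ with $\tau\ge100$,
- a randomized adaptive algorithm that, on every instance satisfying Assumption 2.1 with $R=4$ and $\mu=1$, returns $\widehat x$ with $L(\widehat x)\le L^*+\epsilon$ with probability at least $2/3$,

there is such an instance on which the expected number of queries is $\Omega(nd\min\{d,\tau\})$. This holds even if the algorithm knows $W$ and all $A_j$, may query anywhere in $\mathbb R^d$, and has unlimited computation.

*Proof.* Replacing $A$ by $A/\sqrt d$ only rescales $x$, and it makes the instances of Section 6.1 satisfy Assumption 2.1 with $R=4$ and $\mu=1$. We may therefore work with $A$ itself.

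Draw $G_1,\dots,G_n$ as independent standard Gaussians in $\mathbb S^d$, and answer queries by (3). Let $\mathcal G$ be the event that $\|G_i\|_F\le n$ for all $i$. On $\mathcal G$ the answers come from a valid instance. Since $\mathbb E\|G_i\|_F\le\sqrt n$, Gaussian concentration gives $\Pr[\mathcal G]\ge0.99$.

Let $t:=\lfloor\min\{d/16,\tau/100\}\rfloor\ge1$. We claim that, for each $j$,
$$\Pr[\mathcal G\text{ holds, the algorithm succeeds, and }L_j\text{ is queried at most }ts\text{ times}]\le(t+2)/N.\tag{6}$$

Fix the algorithm's random choices and all $G_i$ with $i\ne j$, each of norm at most $n$. Write $G=G_j$ and $u^*=u^*(G)$. By (3), a query to $L_j$ reveals exactly one linear measurement $\langle G,v(x)v(x)^\top\rangle$. If there are fewer than $ts$ such queries, pad them with zero measurements.

For $0\le i\le t$, let $V_i$ be the orthogonal complement of the first $is$ measurement matrices. Its codimension is at most $sd/16$. By Fact 2.5, given the first $is$ answers, $G$ is a fixed matrix plus a standard Gaussian in $V_i$.

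Put $\rho_i:=N^{-4i-1}$. On the event $\|G\|_F\le n$, consider the property
$$\sigma_{2s}(\Phi_{V_i}(u^*))\ge\rho_i.\tag{7}$$
It holds for $i=0$ by (5) and $\|u^*\|\ge2/N$. Suppose it holds for some $i<t$. Since $V_{i+1}$ has codimension at most $s$ in $V_i$, Fact 2.6 gives $\sigma_s(\Phi_{V_{i+1}}(u^*))\ge\rho_i$, however the queries were chosen. If (7) fails for $i+1$, then $u^*$ lies in the set $\mathcal E$ of Lemma 6.3 with $V=V_{i+1}$ and $\rho=\rho_i$. Given the first $(i+1)s$ answers, this has probability at most $1/N$. Hence the probability that $\|G\|_F\le n$ and (7) fails at $i=t$ is at most $t/N$.

Now suppose that the event in (6) occurs and that (7) holds at $i=t$. The output $\widehat x$ is determined by the first $ts$ answers. Let $\widehat u$ be the image under $v$ of the projection of $\widehat x$ onto $\mathcal D$. Strong convexity gives $\|\widehat x-x^*\|\le\sqrt{2\epsilon}$. Since $\tau\ge100t\ge56t+43$,
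$$\|\widehat u-u^*\|\le3\sqrt\epsilon\le n^{-28t-21}=\rho_t/N^2.$$
It follows from (7) and (4) that
$$\sigma_1(\Phi_{V_t}(\widehat u))\ge\rho_t/2\qquad\text{and}\qquad\|\Gamma(\widehat u,G)\|\le\rho_t/N.$$
The first condition is determined by the answers. When it holds, the component of $\Gamma(\widehat u,G)$ along some unit vector is conditionally Gaussian with standard deviation at least $\rho_t/2$. The second condition then has conditional probability at most $2/N$. This proves (6).

Finally, take a union bound over $j$. With probability at least $0.99\cdot\frac23-n(t+2)/N\ge0.65$, the event $\mathcal G$ holds and every component is queried more than $ts$ times. So on some valid instance the expected number of queries is at least $0.65\,nts=\Omega(nd\min\{d,\tau\})$. ∎

Theorem 1.5 follows by combining Theorem 6.4 with Part 1 of Theorem 5.3 for $\tau\le d$, and with Part 3 for $d\le\tau\le d^{O(1)}$.

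## References

[CLM+15] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[COL20] Y. Chen, A. Orvieto, and A. Lucchi. An accelerated DFO algorithm for finite-sum convex functions. *ICML*, 2020.

[Der22] M. Dereziński. Stochastic variance-reduced Newton: Accelerating finite-sum minimization with large batches. arXiv:2206.02702, 2022.

[DLMS23] Y. Deng, Z. Li, S. Mahadevan, and Z. Song. Zero-th order algorithm for softmax attention optimization. arXiv preprint, July 2023.

[DLS23] Y. Deng, Z. Li, and Z. Song. Attention scheme inspired softmax regression. arXiv:2304.10411, 2023.

[HLOY18] R. Hannah, Y. Liu, D. O'Connor, and W. Yin. Breaking the span assumption yields fast finite-sum minimization. *NeurIPS*, 2018.

[MGN+23] S. Malladi, T. Gao, E. Nichani, A. Damian, J. D. Lee, D. Chen, and S. Arora. Fine-tuning language models with just forward passes. arXiv:2305.17333, 2023.

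[MM17] C. Musco and C. Musco. Recursive sampling for the Nyström method. *NeurIPS*, 2017. arXiv:1605.07583.

[Nai25] P. Nair. Softmax is 1/2-Lipschitz: A tight bound across all $\ell_p$ norms. arXiv:2510.23012, 2025.

[NS17] Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17:527–566, 2017.

[PTJ26] Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

[RG15] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5), 2015.

[Sha67] V. E. Shamanskii. A modification of Newton's method. *Ukrainian Mathematical Journal*, 19, 1967.

[Son02] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12, 2002.

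[Spa92] J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control*, 37(3):332–341, 1992.

[Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[TWW88] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[VSP+17] A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

[WZZ+26] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization. arXiv:2609.18728, 2026.

[XYR+16] P. Xu, J. Yang, F. Roosta-Khorasani, C. Ré, and M. W. Mahoney. Sub-sampled Newton methods with non-uniform sampling. *NeurIPS*, 2016.

[YYFL23] P. Yue, L. Yang, C. Fang, and Z. Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753, 2023.

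[ZT27] S. Zhang and Y. Tang. ZO-AIVR: Zeroth-order accelerated incremental variance reduction for composite finite-sum optimization. arXiv:2612.50096, 2027.

[ZZQL26] H. Zhang, C. Zhang, Z. Qi, and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.
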